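\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{privdef}{Privacy Definition}
\newtheorem{secthm}{Security Theorem}
\newtheorem{insecthm}{Vulnerability Theorem}
\newtheorem{seclem}{Security Lemma}
\newtheorem*{complem}{Composition Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Obs}{\mathcal{O}}

\title{Anonymous $\epsilon$-Private Information Retrieval\\ by Leaving One User Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Toledo, Danezis and Goldberg state that an anonymity system with $u$ users turns an $\epsilon_1$-private retrieval scheme, in particular Sparse-PIR, into one with parameter $\ln(e^{2\epsilon_1}+u-1)-\ln u$. They describe this as an average-case result and derive it under a simplifying assumption. We prove in a few lines that this exact expression bounds the logarithm of the average likelihood ratio, for every $u$ and without that assumption. Averaging is necessary: as a worst-case bound the statement is false, even if a negligible probability of failure is allowed.
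\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) lets a user fetch a record without telling the servers which one. Toledo, Danezis and Goldberg~\cite{TDG} reduce its cost by tolerating a bounded leak, and then shrink the leak by mixing the requests of $u$ users. According to their Composition Lemma, mixing replaces the privacy parameter $\epsilon_1$ by
\begin{equation}\label{eq:eps2}
\epsilon_2=\ln(e^{2\epsilon_1}+u-1)-\ln u
\end{equation}
once $u$ is large. Their main theorem (Security Theorem~4 of the arXiv version) applies this formula to their scheme Sparse-PIR.

The statement needs some care. Their definition of privacy concerns the worst observation, but they note that their analysis is for the average case, and assert that the bound fails only with negligible probability. Their derivation replaces the probability of each user's trace by one of two constants. As we show, neither the worst-case statement nor the assertion about negligible failure is true, so neither can be given a proof. What we prove is the average-case statement, with formula~\eqref{eq:eps2} unchanged. Since~\cite{TDG} does not specify an average, the choice is ours: we take the mean of the likelihood ratio under the query actually made, which also controls the mean privacy loss.

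\vspace{3mm}
\noindent This paper makes three contributions:
\begin{itemize}
\item We prove the average-case Composition Lemma, and with it the main theorem, for all $u\ge1$. The likelihood ratio is a weighted average with one term per user, and deleting a term moves it by at most a constant times that term's weight. The mean weight is $1/u$, and this gives~\eqref{eq:eps2}. The proof invokes no outside result.
\item We determine exactly when the worst-case statement holds, and show that the probability of exceeding the bound tends to $1/2$.
\item We show that a negligible probability of failure is available for any fixed $\epsilon>0$ in place of $\epsilon_2$.
\end{itemize}

After reviewing earlier work, we fix the model in Section~\ref{sec:def}. Section~\ref{sec:non} rules out the stronger readings of the theorem. Section~\ref{sec:priv} proves the average-case theorem, whose bound depends only on Section~\ref{sec:def}. Section~\ref{sec:comp} compares the proof with the alternatives, and Section~\ref{sec:conc} concludes.

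\subsection{Related Work}

Multi-server PIR is due to Chor et al.~\cite{Chor}. Sparse-PIR is a variant of their scheme. The variant, its single-user privacy parameter and the expansion~\eqref{eq:mix} below all come from~\cite{TDG}; we derive what we need again. Wagh et al.~\cite{Wagh} state a related composition result for $(\epsilon,\delta)$-private PIR.

The effect of mixing on differential privacy is now known as amplification by shuffling~\cite{Erl,Cheu}. General bounds follow from the privacy blanket of Balle et al.~\cite{Blanket} and the clones of Feldman et al.~\cite{Clones}, both of which decompose each user's output distribution into a mixture. Closest to our result is the work of Girgis et al.~\cite{Girgis} on R\'enyi privacy~\cite{Mironov}. Their theorems, with one further calculation, imply our inequality (see Section~\ref{sec:comp}), so our contribution is the direct proof and not a sharper bound. Balcer and Cheu~\cite[Claim~4.2]{BC} showed that shuffling single messages cannot improve pure differential privacy, and our first negative result adapts their argument. The Gaussian behaviour behind our second is studied in much more detail in~\cite{Shvets,TL}.

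Deleting one sample to gain independence is a standard device, familiar from stability arguments in learning theory~\cite{BE}. The weights we use are the posterior probabilities of the target's position, as in Su et al.~\cite{Su}. The weighted average itself has the form of a self-normalized importance sampling estimator, whose bias and mean square error are known to be $O(1/u)$~\cite{APSS}. We are not aware of an earlier derivation of~\eqref{eq:eps2} along these lines.

\section{Definitions and Average $\epsilon$-Privacy}\label{sec:def}

\subsection{Notation}

\noindent\textbf{Entities.} There are $u$ users and $d$ servers, each server holding the same $n\ge3$ records. We write $Q_q$ for the query for record $q$. The \emph{view} of a user is everything the adversary sees of that user's run of the protocol. It lies in a finite set and has distribution $p_q$ when the query is $Q_q$.

A single-user mechanism is \emph{$\epsilon_1$-private} if, with $K=e^{\epsilon_1}$,
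\begin{equation}\label{eq:local}
p_q(V)\le K\,p_{q'}(V)\qquad\text{for all $q,q'$ and all views $V$.}
\end{equation}
The $p_q$ then share a support, to which we restrict. In this notation~\eqref{eq:eps2} reads
\[
e^{\epsilon_2}=1+\frac{K^2-1}{u}.
\]

\subsection{Privacy Definition}

\noindent\textbf{Threat Model.} We use the game of~\cite{TDG}. A passive adversary controls $d_a<d$ servers, and cannot read the traffic of the others. The target user executes either $Q_i$ or $Q_j$, while the other $u-1$ users execute a known third query $Q_0$, all with independent randomness. The requests of one user stay linked to each other. The anonymity system shows the adversary the $u$ views in uniformly random order, as $\Obs=(\Obs_1,\dots,\Obs_u)$.

\vspace{3mm}
\noindent\textbf{Security Definitions.} Let $R=\Pr(\Obs\mid Q_i)/\Pr(\Obs\mid Q_j)$, and write $\Pr_q$ and $\E_q$ for probability and expectation when the target executes $Q_q$. Each condition below must hold for every choice of the three queries.

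\begin{privdef}
The system is \emph{$\epsilon$-private} if $R\le e^\epsilon$ for every observation. It is \emph{$(\epsilon,\delta)$-private} if $\Pr_i(T)\le e^\epsilon\Pr_j(T)+\delta$ for every set $T$ of observations.\footnote{In~\cite{TDG} the inequality is written for one observation at a time. We use sets, as is usual. A single observation has probability at most $(\max_V p_0(V))^{u-1}$, so the pointwise version holds trivially with $\epsilon=0$ and negligible $\delta$.}
\end{privdef}

\begin{privdef}
The system is \emph{$\epsilon$-private on average} if $\E_i[R]\le e^\epsilon$.
\end{privdef}

The second definition is R\'enyi privacy of order two~\cite{Mironov} for this game. By Jensen's inequality it implies the other natural average-case statement, $\E_i[\ln R]\le\epsilon$.

\vspace{3mm}
\noindent\textbf{The Likelihood Ratio.} The target's view is equally likely to be in any position, so
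\begin{equation}\label{eq:mix}
\Pr(\Obs\mid Q_q)=\Big(\frac1u\sum_{k=1}^u\frac{p_q(\Obs_k)}{p_0(\Obs_k)}\Big)\prod_{k=1}^u p_0(\Obs_k).
\end{equation}
Under $\Pr_0$, where the target also executes $Q_0$, the views are independent and identically distributed. Put $a_k=p_i(\Obs_k)/p_0(\Obs_k)$ and $b_k=p_j(\Obs_k)/p_0(\Obs_k)$. For any symmetric function $f$ of the views, \eqref{eq:mix} gives
\begin{equation}\label{eq:R}
R=\frac{a_1+\dots+a_u}{b_1+\dots+b_u},\qquad \E_i[f]=\E_0[a_1f],\qquad \E_j[f]=\E_0[b_1f].
\end{equation}
In particular $\E_0[a_1]=\E_0[b_1]=1$. By~\eqref{eq:local}, the numbers $a_k$, $b_k$ and $a_k/b_k$ all lie in $[1/K,K]$.

\section{Non $\epsilon_2$-Private Compositions}\label{sec:non}

In this section we fix a mechanism that attains its bound $K>1$, and queries for which $p_i(V)=Kp_j(V)$ at some view $V$. Security Lemma~\ref{lem:sparse} will show that Sparse-PIR is such a mechanism whenever it leaks anything.

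\subsection{Worst-Case Observations}

\begin{insecthm}\label{thm:worst}
For every $u$ the maximum of $R$ is $K$. Hence the composition is $\epsilon_2$-private if and only if $u\le K+1$.
\end{insecthm}
\begin{proof}
For any queries $a_k\le Kb_k$, so $R\le K$. For the chosen queries, equality holds at $\Obs=(V,\dots,V)$. Finally, $K\le1+(K^2-1)/u$ is equivalent to $u\le K+1$.
\end{proof}

\subsection{Typical Observations}

The observation just used is very unlikely. However, $R$ typically differs from $1$ by about $u^{-1/2}$, whereas $e^{\epsilon_2}-1$ is of order $1/u$, so discarding rare observations does not help.

\begin{insecthm}\label{thm:typical}
As $u\to\infty$, we have $\Pr_i(R>e^{\epsilon_2})\to1/2$. Moreover, $(\epsilon_2,\delta)$-privacy requires $\delta=\Omega(u^{-1/2})$.
\end{insecthm}
\begin{proof}
This follows from the central limit theorem; the details are in Appendix~\ref{app:typical}.
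\end{proof}

\section{Systems That Are $\epsilon$-Private on Average}\label{sec:priv}

\subsection{Sparse-PIR}

Fix $0<\theta\le1/2$. To fetch record $q$, the user draws a $d\times n$ matrix of independent Bernoulli($\theta$) bits, conditioned on column $q$ having odd weight and all other columns having even weight. Each server receives one row and returns the XOR of the records it selects. The XOR of the replies is record $q$. The view is the $d_a\times n$ submatrix $V$ sent to the corrupt servers. Set
\begin{equation}\label{eq:K}
x=(1-2\theta)^{d-d_a},\qquad K=\Big(\frac{1+x}{1-x}\Big)^2.
\end{equation}

\begin{seclem}\label{lem:sparse}
Let $z_c\in\{0,1\}$ be the parity of column $c$ of $V$. Then $p_q(V)/p_{q'}(V)=K^{z_q-z_{q'}}$. Thus Sparse-PIR satisfies~\eqref{eq:local} with this $K$, and attains the bound if $d_a\ge1$.
\end{seclem}
\begin{proof}
Before conditioning, the sum $s$ of the $d-d_a$ hidden bits of a column has $\E[(-1)^s]=x$, so it has parity $z$ with probability $(1+(-1)^zx)/2$. The conditioning event has the same probability for every $q$. Therefore, up to a positive factor that does not depend on $q$,
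\[
p_q(V)\ \propto\ \big(1-(-1)^{z_q}x\big)\prod_{c\ne q}\big(1+(-1)^{z_c}x\big)
\ \propto\ \frac{1-(-1)^{z_q}x}{1+(-1)^{z_q}x}=K^{z_q-1/2}.\qedhere
\]
\end{proof}

\subsection{Anonymous Sparse-PIR}

We first treat an arbitrary mechanism.

\begin{complem}
For every $u\ge1$, an $\epsilon_1$-private mechanism composed with an anonymity system of $u$ users is $\epsilon_2$-private on average, where $\epsilon_2=\ln(e^{2\epsilon_1}+u-1)-\ln u$.
\end{complem}
\begin{proof}
If $u=1$ then $R\le K\le K^2$. Otherwise leave out the first view, and let
\[
R'=\frac{a_2+\dots+a_u}{b_2+\dots+b_u},\qquad w=\frac{b_1}{b_1+\dots+b_u}.
\]
Then $R=w\,(a_1/b_1)+(1-w)R'$. Both $a_1/b_1$ and $R'$ lie in $[1/K,K]$, so
\[
|R-R'|\le(K-1/K)\,w.
\]
Under $\Pr_0$ the weight $w$ has mean $1/u$ by symmetry, while $a_1-b_1$ has mean zero and is independent of $R'$. Using $\E_j[R]=1$, then~\eqref{eq:R}, and finally $|a_1-b_1|\le K$, we obtain
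\[
\E_i[R]-1=\E_0[(a_1-b_1)R]=\E_0[(a_1-b_1)(R-R')]\le\frac{K(K-1/K)}{u}=\frac{K^2-1}{u}.\qedhere
\]
\end{proof}

The main theorem is the case of Sparse-PIR.

\begin{secthm}\label{thm:main}
For all $0<\theta\le1/2$, $0\le d_a<d$ and $u\ge1$, Sparse-PIR run through an anonymity system of $u$ users is $\epsilon$-private on average with
\[
\epsilon=\ln\left(\left(\frac{1+(1-2\theta)^{d-d_a}}{1-(1-2\theta)^{d-d_a}}\right)^4+u-1\right)-\ln u.
\]
\end{secthm}
\begin{proof}
By Security Lemma~\ref{lem:sparse}, the Composition Lemma applies with $e^{\epsilon_1}=K$ as in~\eqref{eq:K}.
\end{proof}

If $d_a=0$ or $\theta=1/2$ then $R=1$ always. In every other case, Vulnerability Theorem~\ref{thm:worst} shows that the words ``on average'' can be dropped exactly when $u\le K+1$.

\vspace{3mm}
\noindent\textbf{Practical values.} One example in~\cite{TDG} has $\theta=1/4$, a single honest server and $u=10^3$. Here $K=9$, and the mean likelihood ratio is at most $1.08$. The worst-case ratio is $9$, as it is without the anonymity system.

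\subsection{Negligible Failure Probability}

The qualitative conclusion of~\cite{TDG} is that enough users give arbitrarily good privacy, except with negligible probability. This is true if $\epsilon$ is fixed before $u$ grows. Bounds of this kind are known~\cite{Blanket,Clones}; we include one that follows quickly from~\eqref{eq:R}.

\begin{secthm}\label{thm:tail}
For every $\epsilon>0$, an $\epsilon_1$-private mechanism composed with an anonymity system of $u$ users satisfies $\Pr_i(R>e^\epsilon)\le\delta$, and is $(\epsilon,\delta)$-private, with
\[
\delta=K\exp\big(-2u\tanh^2(\epsilon/2)/K^2\big).
\]
\end{secthm}
\begin{proof}
The calculation is in Appendix~\ref{app:tail}.
\end{proof}

\noindent\textbf{Practical values.} For $K=9$, $u=10^4$ and $\epsilon=1$ we get $\delta<10^{-21}$.

\section{Comparative Evaluation}\label{sec:comp}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
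\begin{tabular}{llll}
\hline
 & Bound & Other users & Method\\
\hline
Toledo et al.~\cite{TDG} & $1+(K^2-1)/u$ & all $Q_0$ & heuristic, large $u$\\
Derived from~\cite{Girgis} & $1+(K-1)^2/u$ & any queries & reduction to clones\\
This paper & $1+(K^2-1)/u$ & all $Q_0$ & deleting one term\\
\hline
\end{tabular}
\caption{Average-case bounds on the likelihood ratio.}\label{tab}
\end{table}

Table~\ref{tab} lists the routes to the Composition Lemma. The obstacle they face is the random denominator in~\eqref{eq:R}. If $Q_j$ were equal to $Q_0$, that denominator would be constant and a variance calculation would suffice, but in the game the two queries differ.

The shortest rigorous route we know in earlier work goes through Girgis et al.~\cite{Girgis}. Their Theorem~4 writes every other user's distribution as a mixture containing $p_j$ with weight $1/K$, conditions on which users draw from that component, and shows that the remaining users can be discarded. This leaves the target among $m\sim\mathrm{Bin}(u-1,1/K)$ clones. Their Theorem~5, at order two, bounds the mean ratio in that situation by $1+(K-1)^2/(K(m+1))$. Adding the binomial estimate $\E[1/(m+1)]\le K/u$ gives the second row of the table.

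That route has a better constant, and covers background queries beyond the game of~\cite{TDG}. For the theorem at hand, our proof dispenses with the mixture decomposition, the reduction between experiments, the single-user variance bound and the binomial estimate. The random denominator enters the final bound only through the weight $w$, whose mean is known by symmetry.

\section{Conclusions}\label{sec:conc}

The formula of Toledo, Danezis and Goldberg is a correct bound on the average likelihood ratio, for every private mechanism and every number of users. The excess $(K^2-1)/u$ is a product of three factors: $K$ bounds the change in the target's density, $K-1/K$ is the range of a single likelihood ratio, and $1/u$ is the mean weight of one user. For large $u$ the formula is neither a worst-case nor a high-probability guarantee, and applications that need the latter should use an $(\epsilon,\delta)$ bound such as Security Theorem~\ref{thm:tail}.

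\appendix
\section{Proofs of the Remaining Theorems}

Neither proof below is needed for the Composition Lemma or for Security Theorem~\ref{thm:main}.

\subsection{Proof of Vulnerability Theorem~\ref{thm:typical}}\label{app:typical}

\begin{proof}
Let $S=\sum_k(a_k-b_k)$ and $\bar b=\frac1u\sum_kb_k\in[1/K,K]$, so that $R=1+S/(u\bar b)$. Let $\sigma^2=\E_0[(a_1-b_1)^2]$, which is positive because $p_i\ne p_j$.

The sum $S$ does not depend on the order of the views. Under either $Q_i$ or $Q_j$ it therefore consists of one bounded term from the target and $u-1$ independent, identically distributed terms of mean $0$ and variance $\sigma^2$. By the central limit theorem, $S/(\sigma\sqrt u)$ converges in distribution to a standard normal variable in both cases.

The event $R>e^{\epsilon_2}$ is the event $S>(K^2-1)\bar b$. The right-hand side stays in $[0,K^3]$, so the probability of this event tends to $1/2$.

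For the second claim let $T=\{S>\sigma\sqrt u\}$. On $T$ we have $R\ge1+\sigma/(K\sqrt u)$, so any admissible $\delta$ satisfies
\[
\delta\ \ge\ \Pr\nolimits_i(T)-e^{\epsilon_2}\Pr\nolimits_j(T)
\ =\ \E_j\big[(R-e^{\epsilon_2})\mathbf 1_T\big]
\ \ge\ \Big(\frac{\sigma}{K\sqrt u}-\frac{K^2-1}{u}\Big)\Pr\nolimits_j(T).
\]
Since $\Pr_j(T)$ has a positive limit, $\delta=\Omega(u^{-1/2})$.
\end{proof}

\subsection{Proof of Security Theorem~\ref{thm:tail}}\label{app:tail}

\begin{proof}
Hoeffding's inequality~\cite{Hoeffding} states that a sum of $u$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by $ut>0$ or more with probability at most $\exp(-2ut^2/\ell^2)$. Following Balle et al.~\cite{Blanket}, we apply it to differences of densities, here $Z_k=a_k-e^\epsilon b_k$.

Under $\Pr_0$ the $Z_k$ are independent, have mean $-(e^\epsilon-1)$ and lie in $[-e^\epsilon K,K]$. The event $R>e^\epsilon$ is the symmetric event $\sum_kZ_k>0$. By~\eqref{eq:R} and $a_1\le K$,
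\[
\Pr\nolimits_i(R>e^\epsilon)\le K\Pr\nolimits_0\Big(\sum_kZ_k>0\Big)
\le K\exp\Big(-\frac{2u(e^\epsilon-1)^2}{K^2(e^\epsilon+1)^2}\Big)=\delta.
\]
Splitting any set $T$ according to whether $R\le e^\epsilon$ now gives $\Pr_i(T)\le e^\epsilon\Pr_j(T)+\delta$.
\end{proof}

\end{document}
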